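# COUNTING QUERIES IS NOT ENOUGH: A SHARP √n GAP FOR TRANSCRIPT FRAGILITY UNDER UNIFORM MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record of $q$ ablations can identify a monotone explanation and still permit responses with many errors but few monotonicity violations. Transcript fragility is the worst ratio of these two rates. For $n$ units, uniform measures, and unrestricted Boolean responses, it is known to be at least $(2^n-q-1)/(2q)$. We determine how far this bound can be improved when the record is chosen optimally, masks of every size are allowed, and the budget $q\le 2^{n-1}$ is at least twice the identification cost. For $q\le c2^n/\sqrt n$, with $c$ a small constant, the worst explanation has optimal fragility

$$\Theta\!\left(\frac{2^n}{q}\left(1+\frac{\sqrt n}{1+\log_n(2^n/q)}\right)\right).$$

For $q\ge 32\cdot2^n/\sqrt n$, the answer is $\Theta(2^n/q)$. The largest possible improvement is therefore of order $\sqrt n$, and a constant-factor increase in the budget can remove it. More generally, for explanations of total influence at most $J\in[1,\sqrt n]$, the factor $\sqrt n$ becomes $J$ and the transition moves to budgets of order $2^nJ/n$.

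## 1 INTRODUCTION

Observing the minimal harmful masks and the maximal harmless masks identifies an explanation among monotone responses. A network need not be monotone, however. *Finding Is Not Certifying* (Anonymous, n.d.) measures the resulting exposure by the transcript fragility $\beta_\Gamma$ of a record $\Gamma$. Its Theorem 8 shows that, under uniform measures, a record of $q\ge1$ nonempty masks satisfies

$$\beta_\Gamma\ \ge\ \frac{2^n-q-1}{2q}.\tag{1}$$

That paper proves equality for one query to the all-harmless explanation. It gives no matching upper bound for general explanations or budgets. We ask: *if the observations are placed as well as possible, how much fragility remains?*

The right side of (1) does not depend on the explanation. To approach it, an average observation must force descents on a constant fraction of its $n$ incident edges. Near the boundary of the explanation this may be impossible. The harmless masks there can split into many regions, each requiring its own observations.

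We determine the size of this effect. The upper bound places observations for an arbitrary monotone explanation. The matching construction is cheap to identify relative to the budget, yet every record within the budget leaves it fragile.

Table 1: What is inherited and what is added.

| Object | Established foundation | Addition and boundary here |
|---|---|---|
| Query–fragility tradeoff | Bound (1) and its one-query equality case | Matching worst-case bounds in dimension, budget, and influence, outside a constant-factor budget window |
| Placing observations | Cube routing (Briët et al., 2012); source location (Andreev et al., 2004) | Placement in every down-set with no logarithmic loss; no efficient algorithm is claimed |
| Hard explanations | Syndrome decoding (Hamming, 1950) | Few minimal harmful and maximal harmless masks, but many regions needing further observations |

## 2 WHAT A BUDGET OF OBSERVATIONS CAN GUARANTEE

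Put $N=2^n$. Throughout, $n$ is sufficiently large and all implied constants are absolute.

A *response* is a function $B:2^{[n]}\to\{0,1\}$ with $B(\varnothing)=0$, where the value one means harmful. An *explanation* is a monotone response $g$. A *record* $\Gamma$ is a set of nonempty masks labelled by $g$. A *descent* of $B$ is an upward edge $A\to A\cup\{i\}$ with labels $1\to0$.

Let $\operatorname{err}(B,g)$ be the fraction of masks where $B\ne g$, and let $\eta(B)$ be the fraction of upward edges that are descents. Then

$$\beta_\Gamma=\max_{B|_\Gamma=g|_\Gamma}\frac{\operatorname{err}(B,g)}{\eta(B)},\qquad \beta^*(g,q)=\min_{|\Gamma|\le q}\beta_\Gamma,$$

with $0/0=0$ and a positive number over zero equal to infinity.

Let $\operatorname{Cert}(g)$ count the minimal harmful masks and the nonempty maximal harmless masks. These form the smallest teaching set for $g$ among monotone responses (Goldman & Kearns, 1995). A record omitting any of them has infinite fragility. To separate that obstruction from our question, we require $\operatorname{Cert}(g)\le q/2$.

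The *total influence* $I(g)$ is $2/N$ times the number of edges on which $g$ changes. Every monotone $g$ has $I(g)\le\sqrt n$ (O'Donnell, 2014, Chapter 2). Define

$$\Phi_n(q,J)=\max\{\beta^*(g,q):\operatorname{Cert}(g)\le q/2,\ I(g)\le J\},\qquad \Lambda=1+\log_n(N/q).$$

Taking $J=\sqrt n$ imposes no influence restriction.

**Theorem 1 (Sharp worst-case tradeoff).** *There is an absolute $c>0$ such that, for $1\le J\le\sqrt n$,*

$$\Phi_n(q,J)=\begin{cases}\Theta\!\left(\dfrac Nq\Big(1+\dfrac J\Lambda\Big)\right),&2\le q\le cNJ/n,\\[2ex]\Theta\!\left(\dfrac Nq\right),&32NJ/n\le q\le N/2.\end{cases}$$

*The upper bound in the first line holds for all $2\le q\le N/2$.*

Appendix D proves the theorem. It has three consequences under the same assumptions.

**The largest improvement is of order $\sqrt n$.** This factor is attained, for example, throughout $N/n^{10}\le q\le cN/\sqrt n$. No explanation gives a larger order.

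**Smaller budgets and bounded rank make (1) tight.** If $q\le2^{n-\sqrt n\log_2n}$, then $\Lambda\ge\sqrt n$. Every explanation with $\operatorname{Cert}(g)\le q/2$ then has $\beta^*(g,q)=\Theta(N/q)$. The same holds for all $2\operatorname{Cert}(g)\le q\le N/2$ if the minimal harmful groups have size at most a constant $r$. Indeed, each harmful mask then has at most $r$ harmless lower neighbors, so $I(g)\le2r$.

**There is an abrupt transition.** As $q$ grows from $cN/\sqrt n$ to $32N/\sqrt n$, the worst-case optimal fragility falls from $\Theta(n)$ to $\Theta(\sqrt n)$.

### 2.1 OBSERVATIONS ACT AS SINKS

A *down-set* is a family of masks closed under taking subsets. For a down-set $D$ and $S\subseteq D$, let $\partial_DS$ be the set of upward edges from $S$ to $D\setminus S$. For a set of *anchors* $Z\subseteq D$, put

$$\kappa(D,Z)=\max_{S\subseteq D\setminus Z}\frac{|S|}{|\partial_DS|},$$

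with the same conventions for division by zero.

**Proposition 2 (Cut form).** *Let $D_0=g^{-1}(0)$, and let $Z_0$ consist of $\varnothing$ and the observed harmless masks. Let $D_1$ and $Z_1$ consist of the complements of the harmful masks and of the observed harmful masks, respectively. Then*

$$\beta_\Gamma=\frac n2\max\{\kappa(D_0,Z_0),\kappa(D_1,Z_1)\}.$$

*Moreover, suppose every point of a down-set $D$ sends at least $\alpha>0$ units of flow to $Z\subseteq D$ along upward paths, and every edge has load at most $K$. Then $\kappa(D,Z)\le K/\alpha$.*

This restates the cut and flow viewpoint of Anonymous (n.d.) one side at a time. Appendix A gives the short proof.

## 3 WHERE SHOULD THE OBSERVATIONS GO?

Write $\max D$ for the set of maximal members of $D$.

**Theorem 3 (Anchoring a down-set).** *Let $D\subseteq2^{[n]}$ be a down-set with $E$ upward edges leaving it.*

*(i) For every $K>0$, some $Z\subseteq D$ satisfies*

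$$\kappa(D,Z)\le K,\qquad |Z|\le\frac{4N+8E}{n}+\frac{8N}{Kn}.$$

*(ii) Let $1\le K\le N$, and let $s$ be the largest integer in $[1,n]$ with $\sum_{k<s}\binom nk\le K$. Some $Z$ with $\max D\subseteq Z\subseteq D$ satisfies*

$$\kappa(D,Z)=O(K),\qquad |Z\setminus\max D|=O\!\left(\frac N{Kn}+\frac E{Kns}\right).$$

Part (i) observes every mask with few upper neighbors in $D$. The transition in Theorem 1 occurs when this becomes affordable.

Part (ii) cannot afford those observations. A greedy sweep gives anchors that each absorb at least $Ks$ units, whereas an anchor using all its edges could absorb about $Kn$. To recover the missing factor, we translate each path downward by three random coordinates and add those coordinates last. This spreads arrivals over many edges and allows anchors to be discarded at random. A second sweep repairs the points left with too little flow (Appendix B).

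## 4 WHICH EXPLANATIONS STAY FRAGILE?

**An example at one budget.** Let $n$ be even and let $g$ be the majority of the first $n-5$ coordinates. With $b=\binom{n-5}{n/2-3}$, we have $\operatorname{Cert}(g)=2b$. There are $5b$ masks containing $n/2-3$ majority coordinates and four of the other five. Each has exactly one harmless upper neighbor. A record of $4b$ masks misses one of them, and flipping that label creates one error and one descent. Thus $\beta^*(g,4b)\ge n/2$, while (1) gives only order $\sqrt n$.

Smaller budgets require larger regions. Adding irrelevant coordinates produces subcubes, but one observation just below the top of a subcube lies above half of it. We use products of stars instead. In a product of stars with about $d$ leaves each, any point other than the top lies above only an $O(1/d)$ fraction. The difficulty is to create many such regions while keeping both parts of $\operatorname{Cert}(g)$ small.

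**Theorem 4 (Cheap identification, persistent fragility).** *There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $t,d$ be integers with $2\le t\le d/100$ and $d\le\sqrt n$, and put $L=1+d/2$. There is an explanation $g$ with*

$$\operatorname{Cert}(g)\le\frac{C_1N}{\sqrt n\,L^t}$$

*such that every record of at most $c_1N/(\sqrt n\,L^{t-1})$ masks satisfies*

$$\kappa(D_0,Z_0)\ge\frac{L^{t-1}}{32t}.$$

The conclusion holds for records of order $d$ times the stated identification bound. Appendix C gives the construction.

## 5 SCOPE: MEASURES, RESPONSES, AND COSTS

The results concern uniform masks and edges, unrestricted Boolean alternatives, and records with no ceiling on mask size. The record is chosen with knowledge of $g$, and the placement procedure works on the full lattice. We do not determine the shape of the transition between $cNJ/n$ and $32NJ/n$. The hard explanations are constructed functions, so they say nothing about how often trained networks behave this way.

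## AI USE STATEMENT

An AI system produced this paper, including its proofs. No experiments or machine checks were run.

## A THE CUT FORM AND THE COUNTING BOUND

**Proof of Proposition 2.** A consistent response is specified by its error sets $S_b\subseteq D_b\setminus Z_b$ for $b=0,1$, with masks complemented when $b=1$. Its descents inside $g^{-1}(b)$ correspond exactly to $\partial_{D_b}S_b$. Any other descent runs from $g^{-1}(0)$ to $g^{-1}(1)$ and has an error at both ends.

The descent count is therefore at least $|\partial_{D_0}S_0|+|\partial_{D_1}S_1|$, with equality when either error set is empty. So the largest ratio of error count to descent count is the larger value of $\kappa$. There are $N$ masks and $nN/2$ edges, which gives the factor $n/2$.

For the flow statement, every path from $S\subseteq D\setminus Z$ to $Z$ stays in $D$ and crosses $\partial_DS$. Hence $\alpha|S|\le K|\partial_DS|$. □

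For completeness, (1) follows by taking $S_b=D_b\setminus Z_b$. If $|\Gamma|\le q$, these sets have total size at least $N-q-1$. Each boundary edge enters an observed anchor, so there are at most $nq$ of them. This is the argument of Anonymous (n.d.).

## B PROOF OF THEOREM 3

By Chebyshev's inequality, at most $4N/n$ masks have size greater than $3n/4$.

### B.1 LARGE BUDGETS

Anchor every $x\in D$ with fewer than $n/8$ upper neighbors in $D$. If such a point has $|x|\le3n/4$, at least $n/8$ of its upward edges leave $D$. This uses at most $(4N+8E)/n$ anchors.

Give every point one unit and process $D$ in order of increasing size. An anchor absorbs what it holds. Any other point holding more than $Kn/8$ becomes an anchor and absorbs it. Each remaining point divides what it holds equally among its upper neighbors in $D$.

Every edge has load at most $K$, and at most $8N/(Kn)$ new anchors appear. Proposition 2 proves part (i).

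### B.2 A GREEDY SWEEP

Fix $K$ and $s$ as in part (ii). We have

$$K\le(en/s)^s.\tag{2}$$

For $s<n$, this follows from $K<\sum_{k\le s}\binom nk$. For $s=n$, it follows from $K\le2^n$.

**Lemma 5.** *Let $R\subseteq D$ and $\max D\subseteq Y\subseteq D$. There are a set $W\subseteq D\setminus Y$ and a map $v:R\to Y\cup W$, with $x\subseteq v(x)$, such that:*

*(a) Each member of $W$ has more than $Ks$ preimages.*

*(b) For each mask $u$, at most $Ks$ points $x\in R$ satisfy $x\subseteq u\subsetneq v(x)$. If $u\in Y$, none do.*

*(c) If each $x\in R$ sends one unit to $v(x)$ by adding the missing coordinates in uniformly random order, every edge has load at most $2K$.*

Here a random path denotes the fractional flow given by its distribution.

*Proof.* Process $u\in D$ in order of increasing size. If $u\in Y$, assign to it all unassigned points of $R$ contained in $u$. Do the same if $u\notin Y$ and there are more than $Ks$ such points, and in that case put $u$ in $W$. Every point is assigned because $Y\supseteq\max D$, and (a) holds.

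If $x\subseteq u\subsetneq v(x)$, then $u\in D$ and $x$ was still unassigned after $u$ was processed. This proves (b).

Only these points can use an edge $u\to u\cup\{i\}$. Given that the path from $x$ visits $u\cup\{i\}$, it arrives through this edge with probability $1/(|u\setminus x|+1)$. At most $K$ subsets $x$ of $u$ have $|u\setminus x|<s$. The other points contribute at most $Ks/(s+1)$ in total. This proves (c). □

### B.3 MAKING THE PATHS SHORT

Put $\ell=\lceil\log_2(2Kn^2)\rceil$. Select each mask independently with probability $1/(Kn)$. A given $\ell$-dimensional subcube is missed with probability at most $e^{-2n}$, and there are at most $3^n$ subcubes. By a union bound and Markov's inequality, some set of at most $2N/(Kn)$ masks meets every $\ell$-dimensional subcube. If $\ell>n$, the requirement is vacuous.

Let $Y$ consist of $\max D$ and the members of this set lying in $D$. Apply Lemma 5 with $R=D$. Then

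$$|v(y)\setminus y|\le\ell\qquad(y\in D).\tag{3}$$

Otherwise, the interval from $y$ to $v(y)$ would contain an $\ell$-dimensional subcube avoiding $v(y)$. That subcube meets $Y$, contrary to (b).

The function $s\ln(en/s)$ increases on $[1,n]$, so it is at least $\ln(en)$. Together with (2), this gives $\ell=O(s\ln(en/s))$. Since $\ln^3(ea)=O(a)$ for $a\ge1$, we obtain the first estimate below. The second follows directly from the definition of $\ell$:

$$(\ell+3)^3=O(s^2n),\qquad \ell^2=O(Kn).\tag{4}$$

Let $a_z=|v^{-1}(z)|$. By (c), $a_z\le2Kn+1\le3Kn$ for every $z\in Y\cup W$. For $z\in W$, put $p_z=a_z/(3Kn)$. Then

$$\frac{s}{3n}\le p_z\le1,\qquad\sum_{z\in W}p_z\le\frac N{3Kn}.\tag{5}$$

### B.4 POSTPONING THREE COORDINATES

We define a second flow. Take $x\in D$ and an ordered triple $(i_1,i_2,i_3)$ of distinct coordinates outside $x$. Put $T=\{i_1,i_2,i_3\}$ and $y=x\cup T$. If $y\in D$, send $n^{-3}$ units from $x$ to $z=v(y)$ in two stages:

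1. Add the coordinates of $z\setminus y$ in uniformly random order.
2. Add $i_1,i_2,i_3$, in that order.

Fix an edge $u\to u\cup\{i\}$. Let $f_z$ be its load from paths ending at $z$.

**Lemma 6.** *We have $\sum_zf_z\le20K$. For $z\in W$, we have $f_z/p_z\le6K$ if $z=u\cup\{i\}$, and $f_z/p_z=O(K/n)$ otherwise.*

*Proof.* A path to $z$ can use the edge in its first stage only if $|z\setminus u|\ge4$, and in its second stage only if $|z\setminus u|\le3$.

*First stage, total load.* Fix the ordered triple. Adding $T$ to every vertex turns the first stage from $x$ into the path of Lemma 5(c) from $y$. Distinct $x$ give distinct $y$. Each triple therefore contributes at most $2Kn^{-3}$, for a total of at most $2K$.

*First stage, one destination.* Put $j=|z\setminus u|-3$. A nonzero contribution requires $1\le j\le\min(\ell,n)$ by (3). It also requires $T\subseteq z\setminus u$, which leaves at most $(j+3)^3\le64j^3$ ordered triples.

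Fix one and put $u'=u\cup T$. By Lemma 5(b), at most $Ks$ sources $y$ with $v(y)=z$ have $y\subseteq u'\subsetneq z$. If $k=|u'\setminus y|$, the path from $y$ visits $u'$ with probability $\binom{j+k}{k}^{-1}$. This is at most $1/j$ unless $y=u'$. From $u'$, the path adds $i$ next with probability at most $1/j$. Hence

$$f_z\le64\Big(\frac jn\Big)^3\Big(\frac1j+\frac{Ks}{j^2}\Big).$$

For $z\in W$, (4) and (5) give

$$\frac{f_z}{p_z}\le192\Big(\frac{j^2}{sn^2}+\frac{Kj}{n^2}\Big)=O(K/n).$$

*Second stage.* Now put $j=|z\setminus u|\in\{1,2,3\}$. The last $j$ entries of the triple must list $z\setminus u$, starting with $i$. There are at most $2n^{3-j}$ such triples and at most $a_z$ choices of $y$. Thus

$$f_z\le2a_zn^{-j}\le6Kn^{1-j}.$$

For each $j$ there are at most $n^{j-1}$ destinations containing $u\cup\{i\}$, so this stage has total load at most $18K$. For $z\in W$, the first inequality also gives $f_z/p_z\le6Kn^{1-j}$. □

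Let $\mu_x\le1$ be the total amount sent by $x$. We claim that

$$|\{x\in D:\mu_x<1/200\}|\le(4N+600E)/n.\tag{6}$$

If $|x|\le3n/4$, at least $n^3/100$ three-step upward paths start at $x$. If also $\mu_x<1/200$, at least $n^3/200$ of them end outside $D$. Each of these contains one of the $E$ outgoing edges. A given edge lies on at most $3n^2$ three-step upward paths, which proves (6).

### B.5 DISCARDING ANCHORS AND REPAIRING THE FLOW

Retain each $z\in W$ independently with probability $p_z$. Multiply the flow destined for a retained $z$ by $1/p_z$, and delete the flow destined for a discarded one. Leave the flow destined for $Y$ unchanged.

**Edge loads.** On a fixed edge, destinations in $Y$ contribute at most $20K$. The upper endpoint, if it belongs to $W$, contributes at most $6K$. By Lemma 6, the remaining load $X$ has mean at most $20K$ and is a sum of independent variables in $[0,b]$, where $b=O(K/n)$. Using $e^a\le1+2a$ on $[0,1]$, we get

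$$\mathbb E\,e^{X/b}\le e^{40K/b},\qquad\Pr[X>40K+2nb]\le e^{-2n}.$$

A union bound over the $n2^{n-1}$ edges shows that all loads are $O(K)$ with probability $1-o(1)$.

**Amounts sent.** Let $\mu_x(z)$ be the amount sent from $x$ to $z$ before discarding. If it is positive, then $|z\setminus x|\le\ell+3$, and every contributing triple lies in $z\setminus x$. Hence $\mu_x(z)\le((\ell+3)/n)^3$.

After discarding, the amount sent by $x$ has mean $\mu_x$. By (4) and (5), its variance is at most

$$\sum_{z\in W}\frac{\mu_x(z)^2}{p_z}\le\Big(\frac{\ell+3}n\Big)^3\frac{3n}s=O(s/n).$$

If $\mu_x\ge1/200$, Chebyshev's inequality shows that this amount falls below $1/400$ with probability $O(s/n)$.

**Repair.** Let $R$ be the set of points that now send less than $1/400$. The preceding bound and (6) give $\mathbb E|R|=O((Ns+E)/n)$. Apply Markov's inequality to $|R|$ and to the number of retained anchors, each with failure probability at most $1/3$. Some outcome then has all loads $O(K)$, at most $N/(Kn)$ retained anchors, and $|R|=O((Ns+E)/n)$.

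Apply Lemma 5 again to this $R$, with $\max D$ as the initial anchor set. It adds load at most $2K$ and uses at most

$$\frac{|R|}{Ks}=O\!\left(\frac N{Kn}+\frac E{Kns}\right)$$

further anchors. Let $Z$ consist of these anchors, the retained anchors, and $Y$. Every point now sends at least $1/400$ to $Z$. Proposition 2 proves part (ii). □

## C PROOF OF THEOREM 4

We build a nondecreasing integer score $F$ and combine it with a majority threshold. Call an upward edge *flat* if $F$ is equal at its ends. Very few points will lack a flat edge in either direction, which keeps $\operatorname{Cert}(g)$ small. At the same time, a constant fraction of points will lie in products of stars that no flat upward edge leaves.

### C.1 ONE BLOCK

For a width $d\ge4$, put $L=1+d/2$ and choose $r$ with $2^{r-2}\le d<2^{r-1}$. Fix a nonzero $\gamma\in\mathbb F_2^r$, and choose $d$ cosets of $\{0,\gamma\}$ other than $\{0,\gamma\}$ itself.

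A block has $2d$ *paired coordinates*, labelled by the elements of these cosets, and $r$ *key coordinates*, labelled by a basis of $\mathbb F_2^r$. It has at most $3d$ coordinates in all. For a block state $b$, write $b_a$ for the paired bit labelled $a$. Its partner is $b_{a+\gamma}$.

The *syndrome* $\sigma$ of $b$ is the sum of the labels of all coordinates equal to one. For uniform $b$, the key coordinates make $\sigma$ uniform and independent of the paired bits. Call $b$

- a *top* if $\sigma=0$;
- a *bottom* if $\sigma=\gamma$;
- a *middle* if $\sigma$ labels a paired coordinate, $b_\sigma=0$, and $b_{\sigma+\gamma}=1$.

These states are *live*. Their probabilities are $2^{-r}$, $2^{-r}$, and $(d/2)2^{-r}$, respectively. Thus

$$\Pr[\text{live}]=(L+1)2^{-r}\ge\frac18,\qquad\Pr[\text{top}\mid\text{live}]=\frac1{L+1}.\tag{7}$$

A *link* is an upward edge in a paired coordinate that goes from a bottom to a middle or from a middle to a top. A middle has exactly one upward link, in coordinate $\sigma$, and exactly one downward link, in coordinate $\sigma+\gamma$. A top with $k$ pairs equal to $11$ has $2k$ downward links. A bottom with $k$ pairs equal to $00$ has $2k$ upward links. Since $L(3/4)^d\le1$ for $d\ge4$,

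$$\Pr[\text{no upward link}\mid\text{live}]=\frac{1+(3/4)^d}{L+1}\le\frac1L.\tag{8}$$

The same bound holds for downward links.

Let $\psi$ equal $1$ on tops, $-1$ on bottoms, and $0$ elsewhere. Let $\chi=b_\sigma+b_{\sigma+\gamma}-1$ when $\sigma$ labels a paired coordinate, and $\chi=0$ otherwise. Let $w$ be the number of paired ones plus three times the number of key ones. Put

$$h=3(w-\psi)+\chi.$$

**Lemma 7.** *The score $h$ is unchanged along links. Along every other upward edge it increases by an integer between $1$ and $17$.*

*Proof.* The upper bound is immediate. In a key coordinate, $w-\psi$ increases by at least one.

Paired labels lie outside $\{0,\gamma\}$, so at most one end of a paired edge has $\psi\ne0$. Hence $w-\psi$ increases by at least one along a paired edge unless it enters a top or leaves a bottom. In those two cases $w-\psi$ is unchanged. Whenever $w-\psi$ increases, $h$ increases by at least $3-2=1$.

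Suppose a paired edge enters a top in coordinate $a$. Its lower end $b$ has $\sigma=a$ and $b_a=0$. Then $\chi$ increases by $1-b_{a+\gamma}$, which is zero exactly when $b$ is a middle.

Suppose a paired edge leaves a bottom in coordinate $a$. Its upper end $b$ has $\sigma=a+\gamma$ and $b_a=1$. Then $\chi$ increases by $b_{a+\gamma}$, which is again zero exactly when $b$ is a middle. □

### C.2 ACTIVATING A FIXED NUMBER OF BLOCKS

Take $t,d,L$ as in Theorem 4. List $16t$ *main* blocks of width $d$, followed by $\lceil64t\ln n\rceil$ *reserve* blocks of width $\lceil2n^{1/4}\rceil$. Since $td\le n/100$, the total number of coordinates is

$$m\le48td+O(n^{3/4}\log n)\le n/2.$$

A live main block has credit two, and a live reserve block has credit one. A block is *active* if it is live and the live blocks before it have total credit less than $2t$. For $z\in\{0,1\}^m$ with block states $z_j$, define

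$$F(z)=5\sum_jh(z_j)+\sum_{j\text{ not active}}\psi(z_j).$$

**Lemma 8.** *The function $F$ is nondecreasing and changes by at most $89$ along an edge. Its flat edges are exactly the links in active blocks. At most a $2L^{-t}$ fraction of points have no flat upward edge, and the same holds downward.*

*Proof.* Change one coordinate. That block's contribution to the second sum changes by at most two. The credit preceding each later block shifts by a common amount, of magnitude at most two. Live blocks have distinct integer preceding credits, so at most two later blocks change activity. The second sum therefore changes by at most four.

By Lemma 7, $F$ increases by between $1$ and $89$ along an upward edge that is not a link. Along a link, liveness, activity, and $h$ are unchanged, while $\psi$ increases by one. So $F$ is unchanged if the block is active and increases by one otherwise.

By (7), the expected number of live reserve blocks is at least $8t\ln n$. A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Hence the total live credit is below $2t$ with probability at most $n^{-t}\le L^{-t}$.

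Now condition on a pattern of live blocks with total credit at least $2t$. The blocks remain independent, and the active ones have total credit at least $2t$. By (8), an active main block lacks an upward link with probability at most $L^{-1}$. For an active reserve block, the bound is $n^{-1/4}\le L^{-1/2}$. All active blocks lack upward links with probability at most $L^{-t}$. The downward argument is identical. □

### C.3 THE EXPLANATION AND ITS CERTIFICATE

Let $\mathbb EF$ be the uniform mean of $F$. For $x\in\{0,1\}^{n-m}$, set

$$g(x,z)=\mathbf 1\{|x|+F(z)>\theta\},\qquad\theta=\Big\lfloor\frac{n-m}2+\mathbb EF\Big\rfloor.$$

This function is monotone. The empty mask is harmless because $F(0)$ is an integer no larger than $\mathbb EF$.

If $(x,z)$ is maximal harmless and $x$ is not all ones, then $|x|=\theta-F(z)$ and $z$ has no flat upward edge. If $(x,z)$ is minimal harmful and $x\ne0$, then $|x|=\theta+1-F(z)$ and $z$ has no flat downward edge. By Lemma 8,

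$$\operatorname{Cert}(g)\le2\cdot2^m+4L^{-t}2^m\binom{n-m}{\lfloor(n-m)/2\rfloor}=O\!\left(\frac N{\sqrt n\,L^t}\right).$$

The last step uses $m\le n/2$ and $L^t\le n^{\sqrt n}$.

### C.4 MANY DISJOINT PRODUCTS OF STARS

Call $z$ a *peak* if at least $t$ main blocks are live and the first $t$ of them are tops. These $t$ blocks are then exactly the active blocks.

The number of live main blocks has mean at least $2t$. It is therefore at least $t$ with probability at least $1-e^{-t/4}\ge1/3$. By (7) and $t/L\le1/50$, peaks have density at least

$$\tfrac13(L+1)^{-t}\ge\tfrac14L^{-t}.$$

For a peak $z$, let $P_z$ consist of the points obtained by choosing, in each active block, either to stay or to descend one link. If the $j$th active block has $k_j$ pairs equal to $11$, then

$$|P_z|=\prod_{j=1}^t(1+2k_j).$$

The live blocks, the active blocks, and the value of $F$ are constant on $P_z$. A middle has a unique upward link, and a top has none. Hence the sets $P_z$ are disjoint, and every flat upward edge from $P_z$ stays in $P_z$.

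Conditioning a block on being a top leaves its paired bits uniform. For a uniform peak, the $k_j$ are therefore independent $\operatorname{Bin}(d,1/4)$ variables. Thus $\mathbb E|P_z|=L^t$ and

$$\frac{\operatorname{Var}|P_z|}{L^{2t}}=\Big(1+\frac{3d}{4L^2}\Big)^t-1\le e^{3t/d}-1\le\frac1{32}.$$

Chebyshev's inequality gives $\Pr[|P_z|<L^t/2]\le1/8$ and $\Pr[k_j<d/8]\le12/d$. Since $12t/d\le1/8$, at least three quarters of the peaks satisfy

$$|P_z|\ge L^t/2,\qquad\min_jk_j\ge d/8.\tag{9}$$

There are at least $\frac3{16}2^mL^{-t}$ such peaks.

A function on $\{0,1\}^m$ that changes by at most $a$ along each edge has variance at most $a^2m/4$, by the Poincaré inequality (O'Donnell, 2014, Chapter 2). So, for an absolute constant $A$, at most $2^m/32$ points have $|F-\mathbb EF|>A\sqrt n$.

The sets $P_z$ are disjoint and $F$ is constant on each. Hence at most $\frac1{16}2^mL^{-t}$ peaks satisfying (9) have such a value of $F$. At least $\frac182^mL^{-t}$ peaks remain.

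For each remaining peak, Stirling's formula gives $\Omega(2^{n-m}/\sqrt n)$ choices of $x$ with $|x|=\theta-F(z)$. Call each resulting set $\{x\}\times P_z$ a *cell*. There are

$$\Omega\!\left(\frac N{\sqrt n\,L^t}\right)\tag{10}$$

disjoint cells, all harmless. Every point of a cell has score exactly $\theta$. An upward edge from a cell to a harmless mask must therefore be a flat edge in $z$, and so it stays in the cell. By (9), no cell contains the empty mask.

### C.5 EVERY SMALL RECORD LEAVES A FRAGILE CELL

Choose $c_1$ small enough. By (10), any record of at most $c_1N/(\sqrt n\,L^{t-1})$ masks has at most $d/8$ observations in some cell $P$.

Delete the peak from $P$. For each observed mask in $P$ other than the peak, also delete every point of $P$ contained in that mask. Let $S$ be what remains. Then $S\subseteq D_0\setminus Z_0$.

A point other than the peak is a middle in some active block $j$. Every point of $P$ below it has that same middle, so there are at most $|P|/(1+2k_j)\le4|P|/d$ such points. Consequently,

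$$|S|\ge|P|/2-1\ge L^t/8.$$

An edge of $\partial_{D_0}S$ stays in $P$. It cannot end at or below an observed non-peak mask of $P$, since its starting point would then have been deleted too. It must end at the peak. Hence $|\partial_{D_0}S|\le\sum_j2k_j\le2dt$, and

$$\kappa(D_0,Z_0)\ge\frac{L^t}{16dt}\ge\frac{L^{t-1}}{32t}.\qquad\square$$

## D PROOF OF THEOREM 1

### D.1 UPPER BOUNDS

Let $I(g)\le J$ and $\operatorname{Cert}(g)\le q/2$. Each of $D_0$ and $D_1$ has $E\le NJ/2$ outgoing edges.

Suppose $q\ge32NJ/n$. Apply Theorem 3(i) to both down-sets with $K=32N/(qn)$. The number of observations is at most $16NJ/n+16N/(Kn)\le q$. Proposition 2 gives $\beta_\Gamma\le16N/q$.

Suppose instead that $q<32NJ/n$. For a large constant $A_0\ge64$, put

$$K=A_0\frac N{qn}\Big(1+\frac J\Lambda\Big).$$

If $N/q\ge n$, then $K\ge1$. Otherwise $\Lambda<2$, and again $K\ge A_0NJ/(2qn)\ge1$.

If $K>N$, observe only the teaching set. Any routing of one unit per point to the maximal members has load at most $N<K$.

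If $K\le N$, use Theorem 3(ii). From (2) and $K\ge n^{\Lambda-2}$,

$$s\ge\max\{1,(\Lambda-2)/2\}\ge\Lambda/4.$$

The number of observations beyond the teaching set is $O\big(\frac N{Kn}(1+J/\Lambda)\big)=O(q/A_0)$. This is at most $q/2$ for large $A_0$.

In both cases,

$$\beta_\Gamma=O(nK)=O\Big(\frac Nq\Big(1+\frac J\Lambda\Big)\Big).$$

### D.2 LOWER BOUNDS

The explanation $g\equiv0$ is admissible for every $q\ge2$. So (1) gives $\Phi_n(q,J)=\Omega(N/q)$ for $q\le N/2$. It remains to prove $\Phi_n(q,J)=\Omega(NJ/(q\Lambda))$ when $q\le cNJ/n$ and $J\ge2000\Lambda$.

**Choosing the parameters.** Let $k$ be the least integer with $2^{-k}\sqrt n\le J/2$. Then $1\le k=O(\log n)$ and $2^{-k}\sqrt n>J/4$. Put

$$n'=n-k,\qquad M=\frac{\sqrt{n'}}2,\qquad X=\frac{c_12^{n'}}{q\sqrt{n'}}.$$

We have $c_1NJ/(4qn)\le X\le N/q$. By choosing $c$ small, we can assume that $X$ exceeds any prescribed constant $X_0$. Define

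$$t=1+\Big\lceil\frac{\log X}{\log M}\Big\rceil,\qquad\lambda=X^{1/(t-1)},\qquad d=\lfloor2\lambda\rfloor-2.$$

Then $t\ge2$ and $\lambda\le M$, so $d\le\sqrt{n'}$. Since $M\ge n^{1/3}$ and $\Lambda\le\sqrt{n'}/1000$, we also have $t\le3\Lambda\le0.006M$.

We check that $d\ge100t$ and $\lambda\ge X_0$, taking $X_0$ and then $n$ large.

- If $t=2$, then $\lambda=X\ge X_0$, which suffices.
- If $3\le t\le1+\log_2M$, then $\lambda>M^{1-1/(t-1)}\ge\sqrt M$, which suffices.
- If $t>1+\log_2M$, the same inequality gives $\lambda\ge M/2$. Thus $d\ge M-3\ge100t$.

Theorem 4 therefore applies in dimension $n'$ and gives an explanation $g'$. Its parameter $L$ satisfies $\lambda-1/2<L\le\lambda$. By Bernoulli's inequality,

$$X/2\le L^{t-1}\le X.$$

The upper inequality places $q$ within the budget covered by Theorem 4. The lower inequality gives

$$\operatorname{Cert}(g')\le\frac{C_1qX}{c_1L^t}\le\frac{2C_1q}{c_1L}\le\frac q4$$

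for large $X_0$.

**Reducing the influence.** Let $g=g'\wedge y_1\wedge\dots\wedge y_k$, using $k$ new coordinates. Then

$$I(g)\le2^{-k}\sqrt n+k2^{1-k}\le J/2+1\le J.$$

Minimal harmful masks of $g$ correspond to those of $g'$. A maximal harmless mask either corresponds to one of $g'$ or omits just one new coordinate. Hence $\operatorname{Cert}(g)\le\operatorname{Cert}(g')+k+1$. This is at most $q/2$, because $\Lambda\le\sqrt n$ implies $q\ge Nn^{-\sqrt n}$.

Any record for $g$ with at most $q$ masks restricts to such a record for $g'$ on the face $y_1=\dots=y_k=1$. No upward edge leaves this face, so the set $S$ from Appendix C.5 keeps the same boundary. Proposition 2 gives

$$\beta_\Gamma\ge\frac n2\cdot\frac{L^{t-1}}{32t}\ge\frac{nX}{384\Lambda}=\Omega\!\left(\frac{NJ}{q\Lambda}\right).\qquad\square$$

## E DETAILED RELATIONSHIP TO PRIOR WORK

**Transcript fragility.** The closest work is Anonymous (n.d.). The definition of fragility, bound (1), its formulation through cuts, and the use of uniformly random upward paths to bound it all come from that paper. Its flow arguments use a single sink. Here the sinks are chosen, for an arbitrary explanation.

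**Routing and monotonicity testing.** Upward routing is an established tool for relating descents to distance from monotonicity (Briët et al., 2012; Chakrabarty & Seshadhri, 2024). Those results concern the nearest monotone function. Fragility concerns one specified function and depends on which labels are fixed. Estimate (6) is a three-step form of the persistence argument of Khot et al. (2018), in which total influence controls how often a short walk changes value. Translated paths also appear in the tester of Black et al. (2023). We use translation to spread the flow entering an anchor.

**Source location and rounding.** After reversing edges, choosing anchors is a directed instance of simultaneous source location (Andreev et al., 2004). That paper solves the problem on trees. For general undirected graphs it loses a polylogarithmic factor in the number of vertices, which on $2^n$ vertices exceeds the whole gap studied here. Our sweeps adapt the familiar bottom-up partition of a tree. Retaining and rescaling anchors is standard randomized rounding (Raghavan & Thompson, 1987). Lemma 6 is what limits its cost to a constant factor.

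**Codes and small teaching sets.** Assigning each state one correcting coordinate through its syndrome is Hamming's idea (Hamming, 1950). Boros et al. (2026) study monotone functions whose minimal true and maximal false points together form an antichain. Theorem 4 concerns the same set of points, but asks that it be small while much larger records remain fragile.
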